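# Reproducing the correlations of large Gaussian graph models with palindromic Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A palindromic Ising model on a hollow tree has the correlation matrix of a Gaussian distribution with the same concentration graph. We study the converse for arbitrary graphs. Can all correlations of a Gaussian model be reproduced with symmetric binary variables and, if not, by which common factor must they be reduced? For graphs of treewidth $w$, the factor $1/(w+1)$ suffices whatever the number of nodes, and no factor above $1/\{w+\cos(\pi/(w+1))\}$ serves for all of them. A class of graphs admits a positive factor if and only if its treewidth is bounded. For $k$-step Markov chains, the best factor is exactly $1/k$. For prime graphs of at most $h$ nodes and cut-sets of at most $s$ nodes, its reciprocal is of order $s\{1+\log(h/s)\}$. Walk-summable models need no reduction. On a hollow tree, an Ising model with the same correlations exists if and only if the Gaussian model is walk-summable within each prime graph.

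**Keywords:** Attenuation; Concentration graph; Cut polytope; Cut-set; Grothendieck inequality; Hollow tree; Palindromic distribution; Partial correlation; Prime graph; Treewidth; Walk-summability.

## 1 Introduction

William Sheppard showed in 1899 that splitting two Gaussian variables at their medians changes their correlation $\rho$ into $(2/\pi)\arcsin\rho$. Almost a century later, Emrich and Piedmonte (1991) inverted relations of this type to simulate binary variables with given correlations. Qaqish (2003) used sequences of linear regressions for the same purpose. Both methods may fail, and often no method can succeed; see Chaganty and Joe (2006). The correlation matrices of symmetric binary variables form the cut polytope, for which deciding membership is NP-hard; see Deza and Laurent (1997).

A distribution of variables $A_1,\dots,A_d$ with levels $-1,1$ is palindromic if $\Pr(\omega)=\Pr(-\omega)$ for all level combinations $\omega$. It is a palindromic Ising model if
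$$\log\Pr(\omega)=\lambda_\emptyset+\textstyle\sum_{i<j}\lambda_{ij}\,\omega_i\omega_j .$$
Wermuth and Marchetti (2017) studied these models on hollow trees, which are built by joining cycles and edges. They proved that every missing edge then gives a zero partial correlation. Hence, to each such Ising model belongs a Gaussian distribution with the same graph and the same correlations.

We start instead from the Gaussian distribution. Already for a triangle, there need not be a binary partner. Three Gaussian variables may have the common correlation $-0.4$, while $(A_1+A_2+A_3)^2\ge1$ excludes values below $-1/3$. We therefore also admit attenuation, in which all correlations are multiplied by one factor $\alpha$, as happens under independent errors of measurement. The question is what the graph tells us about the best $\alpha$, especially when the number of variables is large.

The closest earlier results are inequalities of Grothendieck type. Without any independence constraint, a factor of order $1/\log d$ suffices; see Nemirovski, Roos and Terlaky (1999) and Charikar and Wirth (2004). Alon, Makarychev, Makarychev and Naor (2006) proved that this order cannot be improved. They also showed that $d$ may be replaced by the chromatic number if only the correlations on the edges are to be matched. For that task, one constant serves for all planar graphs.

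Matching the edges says nothing about the correlations which a model induces for its uncoupled pairs. We know of no bound free of $d$ for the whole correlation matrix of graphs with cycles. It turns out that the relevant feature is the treewidth, and that square lattices are, up to a constant, as difficult as complete graphs.

Section 2 collects what is needed about graphs. In Section 3, we begin with three variables, give a generating process for graphs of small width, and show how far it is optimal. We then treat large prime graphs and models that need no attenuation. Section 4 applies the results to four types of tree, and Section 5 states what remains open. The longer proofs are in appendices.

## 2 Some terminology and results for graphs

Graphs are finite, simple and undirected, with node set $N=\{1,\dots,d\}$. Two nodes joined by an edge are coupled, and a simplex is a set of mutually coupled nodes. The prime graphs of a connected graph are its maximal induced subgraphs which no simplex separates. By Leimer (1993), their node sets can be ordered as $P_1,\dots,P_T$ so that, for $t>1$,
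$$c_t=P_t\cap(P_1\cup\dots\cup P_{t-1})$$
is a simplex, lies within one earlier prime graph, and separates $P_t\setminus c_t$ from the other earlier nodes. The sets $c_t$ are the cut-sets.

Wermuth and Marchetti (2017) distinguish four types of tree. A *thin tree* is a tree in the usual sense. In a *bulged tree*, the prime graphs are edges or triangles and the cut-sets are single nodes. In a *hollow tree*, the prime graphs are edges or cycles and the cut-sets have at most two nodes. A *fattened tree* results when all prime graphs of a hollow tree are completed.

A $w$-tree is grown from a simplex of $w$ nodes by repeatedly coupling a new node to all nodes of an existing simplex of size $w$. The *treewidth* $w(G)$ is the least $w$ for which $G$ is a subgraph of a $w$-tree.

We also need a restricted form of this growth. Start with a simplex of $k$ nodes and call it a *base*. In each step, choose a base $c$ and a node $j\in c$. Couple a new node $i$ to all of $c$, and declare $(c\setminus\{j\})\cup\{i\}$ to be a further base. Earlier bases remain available. The *exchange width* $k(G)$ is the least $k$ for which $G$ is a subgraph of a graph grown in this way.

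This parameter is known as the *largeur d'arborescence* of Colin de Verdière (1998); see also Barioli et al. (2013). Only the definition just given is used here. A $k$-step Markov chain, in which $i,j$ are coupled for $0<|i-j|\le k$, has exchange width at most $k$.

**Proposition 1.** *For a graph with at least one edge, $w(G)\le k(G)\le w(G)+1$. The exchange width is $1$ for thin trees, at most $2$ for bulged trees and at most $3$ for hollow trees.*

*Proof.* The restricted growth produces a $k$-tree. Conversely, in a $w$-tree one can use the simplexes of size $w+1$ as bases. When a node is attached to a simplex of size $w$, choose a base containing this simplex and exchange its remaining node.

The claim for thin trees is immediate. In a bulged tree, an edge $\{x,y\}$ is attached at $x$ by exchanging $z$ for $y$ in some base $\{x,z\}$. One more step from the base $\{x,y\}$ completes a triangle. Triangulating the cycles of a hollow tree shows that its treewidth is at most two. ∎

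A minor of $G$ is obtained by deleting nodes or edges and by contracting edges. The polynomial grid theorem, combined with the fact that a planar graph is a minor of a grid with side length proportional to its number of nodes, gives the following.

**Theorem 1.** Chekuri and Chuzhoy (2016); Robertson, Seymour and Thomas (1994). *There is a constant $q$ such that, for $n\ge2$, every graph of treewidth at least $n^q$ has every planar graph with at most $n$ nodes as a minor.*

## 3 On binary counterparts of Gaussian models

### 3.1 Attenuation and the trivariate case

Let $\mathcal S(G)$ be the set of positive definite correlation matrices $\Sigma=(\rho_{ij})$ whose inverse $(\sigma^{ij})$ has zeros for all uncoupled pairs of $G$. We write $\Pi_{i|c}=\Sigma_{ic}\Sigma_{cc}^{-1}$ for the linear regression coefficients of $i$ on $c$. Partial covariances given $c$ are denoted by $\sigma_{ij|c}$ and partial correlations by $\rho_{ij.c}$.

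When a node $i$ is attached at a base or at a cut-set $c$, this set separates it from all other earlier nodes. Therefore
$$\rho_{i\ell}=\Pi_{i|c}\,\Sigma_{c\ell}\qquad\text{for every node }\ell\text{ present before this step.}\tag{1}$$

A matrix is called *binary* if it equals $E(AA^{\mathrm T})$ for a random vector $A$ with levels $-1,1$. Multiplying $A$ by an independent fair sign makes its distribution palindromic. The binary matrices form a closed convex polytope. Its interior points, in the space of the off-diagonal elements, are the correlation matrices of the strictly positive palindromic distributions. By the theory of exponential families, each of them belongs to exactly one palindromic Ising model; see Barndorff-Nielsen (1978, Ch. 9). We call this model the *Ising counterpart* of the matrix.

For $0\le\alpha\le1$, put $\Sigma_\alpha=\alpha\Sigma+(1-\alpha)I$ and define the *attenuation factor*
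$$\alpha(G)=\max\{\alpha:\ \Sigma_\alpha\text{ is binary for all }\Sigma\in\mathcal S(G)\}.$$
For a class of graphs, we take the infimum. Since $I$ is an interior point, every $\Sigma_\alpha$ with $\Sigma\in\mathcal S(G)$ and $\alpha<\alpha(G)$ has an Ising counterpart.

For three variables, the only palindromic candidate for $\Sigma_\alpha$ is
$$\Pr(\omega)=\tfrac18\{1+\alpha(\rho_{12}\omega_1\omega_2+\rho_{13}\omega_1\omega_3+\rho_{23}\omega_2\omega_3)\}.$$
The sum in round brackets equals $(\omega^{\mathrm T}\Sigma\omega-3)/2$. It exceeds $-3/2$, and it approaches this value for $\omega=(1,1,1)$ when all correlations tend to $-1/2$. A triangle thus has the factor $2/3$.

For larger graphs, we pass through bounded scores.

**Proposition 2.** *If a random vector $X$ has $E(XX^{\mathrm T})=\Sigma$ and $X_i^2\le M$ for all $i$, then $\Sigma_{1/M}$ is binary.*

*Proof.* Given $X$, draw independent signs $A_i$ with means $X_i/\sqrt M$. Then $E(A_iA_j)=\rho_{ij}/M$ for $i\ne j$. ∎

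The scores are controlled by the quadratic forms
$$Q_c=X_c^{\mathrm T}\Sigma_{cc}^{-1}X_c,\qquad Q_\emptyset=0 .$$
For $j\notin b$, partitioned inversion gives
$$Q_{b\cup\{j\}}=Q_b+(X_j-\Pi_{j|b}X_b)^2/\sigma_{jj|b}.\tag{2}$$
In particular, $X_i^2\le Q_c$ whenever $i\in c$.

### 3.2 Generating bounded scores by changing the signs of residuals

On a thin tree, a palindromic Ising model is generated by copying a neighbour and reversing its sign with probability $(1-\rho_{ij})/2$. We apply the same rule to standardised residuals, with a partial correlation in the place of $\rho_{ij}$.

For the first base $c$, let $X_c=\Sigma_{cc}^{1/2}\xi$, where $\xi$ consists of $k$ independent fair signs. When the new node $i$ replaces $j$ in a base $c$, put $b=c\setminus\{j\}$ and define $X_i$ by
$$\frac{X_i-\Pi_{i|b}X_b}{\sqrt{\sigma_{ii|b}}}=\varepsilon_i\,\frac{X_j-\Pi_{j|b}X_b}{\sqrt{\sigma_{jj|b}}},\qquad \Pr(\varepsilon_i=\pm1)=\tfrac12(1\pm\rho_{ij.b}).\tag{3}$$
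The sign $\varepsilon_i$ is drawn independently of all that has been generated before.

**Theorem 2.** *For every graph with at least one edge,*
$$\alpha(G)\ \ge\ \frac1{k(G)}\ \ge\ \frac1{w(G)+1}.$$
*More precisely, the scores generated by (3) have second moments $\Sigma$ and satisfy $X_i^2\le k$.*

*Proof.* We may replace $G$ by the grown graph which contains it, and give any additional nodes zero correlations with all others. We show by induction that the second moments are the required ones and that $Q_c=k$ for every base. Both statements hold for the first base.

By (2) and (3), $Q_{b\cup\{i\}}=Q_{b\cup\{j\}}=k$. Let $U$ denote the standardised residual of $X_j$ in (3). By induction, $E(U^2)=1$ and $E(UX_b)=0$, so that
$$E(X_i^2)=\Pi_{i|b}\Sigma_{bb}\Pi_{i|b}^{\mathrm T}+\sigma_{ii|b}=1 .$$
The conditional mean of $X_i$, given all earlier scores, is
$$\Pi_{i|b}X_b+\frac{\sigma_{ij|b}}{\sigma_{jj|b}}\,(X_j-\Pi_{j|b}X_b)=\Pi_{i|c}X_c .$$
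With (1), this gives $E(X_iX_\ell)=\rho_{i\ell}$ for all earlier $\ell$.

Every node lies in some base, hence $X_i^2\le k$. Propositions 1 and 2 complete the proof. ∎

Once the regression coefficients are available, one draw takes of the order of $dk$ operations.

Distributions on spheres were used by Devroye and Letac (2015) to obtain bounded variables from correlation matrices of low rank. In Theorem 2, the matrix has full rank and the width takes over the role of the rank. For correlations prescribed only on edges, a related link between width and rank is due to E.-Nagy, Laurent and Varvitsiotis (2014).

### 3.3 Gaussian models which require strong attenuation

Call a matrix $\Gamma$ *attainable* on $G$ if it is a limit of principal submatrices of members of $\mathcal S(G)$. Since the polytope is closed, $\Gamma_{\alpha(G)}$ is then binary.

**Proposition 3.** *(i) Let nonzero vectors $v_i$ be assigned to the nodes in some order. Suppose that each $v_i$ is a linear combination of the vectors in a simplex of earlier neighbours of $i$, plus a possibly zero vector orthogonal to all earlier vectors. Then the matrix of cosines of the $v_i$ is attainable on $G$.*

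*(ii) If $H$ is a minor of $G$, then $\alpha(G)\le\alpha(H)$.*

*Proof.* (i) Use the coefficients of the combinations in a sequence of Gaussian regressions. Take as residual variances the squared lengths of the orthogonal parts, increased by $\delta>0$. The density factorises over simplexes of $G$, so its correlation matrix lies in $\mathcal S(G)$. For $\delta\to0$, the covariances tend to the inner products $\langle v_i,v_j\rangle$.

(ii) Only a contraction needs an argument. Let $j$ be merged into its neighbour $i$, and let $\Sigma\in\mathcal S(H)$. In the form $x^{\mathrm T}\Sigma^{-1}x$, replace $x_ix_\ell$ by $x_jx_\ell$ whenever $\ell\neq i$ is not coupled to $i$ in $G$. Then add $t(x_j-x_i)^2$. All cross terms now belong to edges of $G$. With $x_j-x_i$ as the last coordinate, the matrix of the new form is
$$\begin{pmatrix}\Sigma^{-1}&g\\ g^{\mathrm T}&t\end{pmatrix},$$
where $g$ does not depend on $t$. It is positive definite for large $t$. The marginal concentration matrix $\Sigma^{-1}-gg^{\mathrm T}/t$ tends to $\Sigma^{-1}$, so $\Sigma$ is attainable on $G$. ∎

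The obstacle for binary variables arises when many directions of one space are represented by nodes. Nets of directions also underlie the bound for complete graphs by Alon et al. (2006). The following form of the idea keeps track of the constants.

**Proposition 4.** *Let $\mathcal U$ be a set of $n$ unit vectors and let $B$ be a positive definite matrix with*
$$z^{\mathrm T}Bz\le\max_{u\in\mathcal U}\langle u,z\rangle^2\qquad\text{for all }z .$$
*Let $\Gamma$ be the Gram matrix of a list containing each $u\in\mathcal U$ exactly $m$ times. If $\Gamma_\alpha$ is binary, then*
$$\alpha\operatorname{tr}B\le\bigl(1+\sqrt{n/m}\,\bigr)^2.\tag{4}$$

*Proof.* Let $V$ be the matrix with rows $u^{\mathrm T}$. It has full column rank because $B$ is positive definite. Let $Y_u$ be the mean of the $m$ binary variables belonging to $u$. Then $|Y_u|\le1$ and
$$E(YY^{\mathrm T})=\alpha VV^{\mathrm T}+\tfrac{1-\alpha}{m}I .$$
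Put $Z=(V^{\mathrm T}V)^{-1}V^{\mathrm T}Y$ and $R=Y-VZ$. It follows that
$$E(ZZ^{\mathrm T})=\alpha I+\tfrac{1-\alpha}m(V^{\mathrm T}V)^{-1},\qquad E|R|^2\le n/m .$$
Thus $E(Z^{\mathrm T}BZ)\ge\alpha\operatorname{tr}B$. On the other hand,
$$(Z^{\mathrm T}BZ)^{1/2}\le\max_u|Y_u-R_u|\le1+|R| .$$
Minkowski's inequality gives (4). ∎

In Appendix A, such nets are placed on a triangular lattice and on a $w$-tree. This leads to the main result.

**Theorem 3.** *(i) The class of graphs with exchange width at most $k$ has attenuation factor exactly $1/k$. The same holds for the $k$-step Markov chains, and even for their planar subgraphs.*

*(ii) The factor $\alpha_w$ of the class of graphs with treewidth at most $w$ satisfies*
$$w+\cos\frac{\pi}{w+1}\ \le\ \frac1{\alpha_w}\ \le\ w+1 .$$
*The left bound is approached by $w$-trees.*

*(iii) There is a constant $C$ such that every graph of treewidth $w\ge1$ has*
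$$\frac1{w+1}\ \le\ \alpha(G)\ \le\ \frac{C}{\log(w+1)} .$$

**Corollary 1.** *The correlations of all Gaussian models on a class of graphs are reproduced by palindromic Ising models, up to one common positive factor, if and only if the class has bounded treewidth.*

The two sides in (ii) differ by less than $5/(w+1)^2$. Neither order in (iii) can be improved. For the left side this follows from (ii), and for the right side from the complete graphs, which are covered next.

### 3.4 Large prime graphs with small cut-sets

Theorem 2 is wasteful when large prime graphs meet in small cut-sets, as in fattened trees. The correct order depends on both sizes, and again not on the number of prime graphs.

**Theorem 4.** *Let $1\le s<h$ and $\psi=s\{1+\log(h/s)\}$. The class of connected graphs whose prime graphs have at most $h$ nodes and whose cut-sets have at most $s$ nodes has an attenuation factor $\alpha_{s,h}$ with*
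$$\frac1{7\psi}\ \le\ \alpha_{s,h}\ \le\ \frac{13}{\psi}.$$

The proof is in Appendix B. Each prime graph is generated by a linear regression on its cut-set $c$, with residual variance proportional to $M-Q_c$. The residuals thus become small when the regressors come close to the bound $M$, so the bound never grows along a sequence of prime graphs. On average the residual variance is correct, because $E(Q_c)$ is just the number of nodes in $c$.

For a complete graph, the choice $s=1$, $h=d$ recovers the known bound in the form $\alpha\ge1/\{7(1+\log d)\}$. This holds then for all graphs with $d$ nodes. A square lattice with $d$ nodes has treewidth $\sqrt d$. By Theorem 3(iii), its factor is of exact order $1/\log d$, although no node has more than four neighbours.

### 3.5 Models which need no attenuation

On an arbitrary graph, the partial correlations may make attenuation unnecessary. For $K=\Sigma^{-1}$, let $\bar K$ have diagonal elements $\sigma^{ii}$ and off-diagonal elements $-|\sigma^{ij}|$. The model is *walk-summable* if $\bar K$ is positive definite. Equivalently, the matrix of absolute overall partial correlations, with zeros on its diagonal, has spectral radius below one. Malioutov, Johnson and Willsky (2006) used this condition to study belief propagation.

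**Theorem 5.** *Every walk-summable correlation matrix has an Ising counterpart. The nodes can be numbered so that, with $\beta_{ij}$ the coefficients in the linear regression of $i$ on $i+1,\dots,d$,*
$$\Pr(\omega)=2^{-d}\prod_{i=1}^d\Bigl(1+\omega_i\sum_{j>i}\beta_{ij}\,\omega_j\Bigr)\tag{5}$$
*is a strictly positive palindromic distribution with this correlation matrix.*

Distributions of the form (5) are those of Qaqish (2003) and of Wermuth, Marchetti and Cox (2009). The issue is whether some order makes all factors positive. Such an order is supplied by a pivoting rule which Ahac, Buoni and Olesky (1988) used to stabilise triangular factorisations.

*Proof.* The sum of all elements of $\bar K$ is positive, so one of its row sums is positive. Give the corresponding node the number 1. Since $\beta_{1j}=-\sigma^{1j}/\sigma^{11}$, we have $\sum_j|\beta_{1j}|<1$.

Marginalising over node 1 gives the concentration matrix $K'$ with elements $\sigma^{ij}-\sigma^{i1}\sigma^{1j}/\sigma^{11}$. Let $L$ be the corresponding Schur complement of $\bar K$, which is positive definite. By the triangle inequality, $\overline{K'}\ge L$ elementwise. For $x\ne0$, let $y$ be the vector of the $|x_i|$. Then
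$$x^{\mathrm T}\overline{K'}x\ \ge\ y^{\mathrm T}\overline{K'}y\ \ge\ y^{\mathrm T}Ly\ >\ 0 .$$
The marginal model is therefore walk-summable, and the choice can be repeated.

All factors in (5) are now positive, and $E(A_i\mid A_{i+1},\dots,A_d)=\sum_{j>i}\beta_{ij}A_j$. Backward induction and the normal equations give $E(A_iA_\ell)=\sum_{j>i}\beta_{ij}\rho_{j\ell}=\rho_{i\ell}$ for $\ell>i$. ∎

On hollow trees, a local version of the condition is also necessary. This identifies the Gaussian models which arise in Theorem 3 of Wermuth and Marchetti (2017).

**Theorem 6.** *For a hollow tree $G$ and $\Sigma\in\mathcal S(G)$, the following are equivalent:*

1. *$\Sigma$ has an Ising counterpart.*
2. *In each prime graph that is a cycle, the regression of any node on its two neighbours in this cycle has coefficients with $|\beta|+|\beta'|<1$.*
3. *The marginal correlation matrix of each prime graph is walk-summable.*

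*The counterpart then has $\lambda_{ij}=0$ for all missing edges of $G$.*

**Corollary 2.** *Fix any graph $G$ and a sign for each edge. All members of $\mathcal S(G)$ whose overall partial correlations have these signs possess Ising counterparts if and only if every cycle has an even number of negative edges. In particular, every Gaussian model without negative overall partial correlations has an Ising counterpart.*

Both are proven in Appendix C. The models in the last sentence are the totally positive Gaussian distributions; see Karlin and Rinott (1983).

## 4 Four types of tree and a chordless four-cycle

The attenuation factor separates the four types of tree.

| class | factor at least | factor at most |
|---|---|---|
| thin trees | $1$ | $1$ |
| bulged trees | $1/2$ | $2/3$ |
| hollow trees | $1/3$ | $2/5$ |
| fattened trees, prime graphs of at most $h\ge3$ nodes | $1/[14\{1+\log(h/2)\}]$ | $C/\log h$ |

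The lower bounds come from Proposition 1 with Theorem 2, and from Theorem 4. The value $2/3$ is that of one triangle. The value $2/5$ is Theorem 3(ii) for $w=2$, since every 2-tree is a hollow tree. The last entry is Theorem 3(iii) for one completed $h$-cycle.

By Theorem 6, exact reproduction on a hollow tree can be decided within its prime graphs. The amount of attenuation cannot. Every triangle of a 2-tree admits the factor $2/3$, while the whole graph may exclude any given factor above $2/5$.

As a small example, take the four-cycle with missing edges $(1,2)$ and $(3,4)$, and
$$\rho_{13}=\rho_{23}=\rho_{24}=r,\qquad\rho_{14}=-r,\qquad\rho_{12}=\rho_{34}=0,\qquad r>0 .$$
Wermuth and Marchetti (2017, Sec. 3.4) use this pattern to illustrate the cancellation of paths. Write $\Sigma=I+rJ$. Then $J^2=2I$ and $\Sigma^{-1}=(I-rJ)/(1-2r^2)$, so the Gaussian model exists for $r<1/\sqrt2$.

By Theorem 6, a counterpart exists just for $r<1/2$. It is
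$$\Pr(\omega)=\tfrac1{16}\{1+r\,f(\omega)\},\qquad f(\omega)=\omega_1\omega_3-\omega_1\omega_4+\omega_2\omega_3+\omega_2\omega_4 .$$
This is an Ising model because $f$ takes only the values $\pm2$.

For $r=0.6$, no binary distribution has these correlations. Process (3) starts with independent fair signs $X_3,X_4$ and sets
$$X_1=0.6X_3+0.8\,\varepsilon_1X_4,\qquad X_2=0.6X_3+0.8\,\varepsilon_2X_4,$$
where $\Pr(\varepsilon_1=1)=1/8$ and $\Pr(\varepsilon_2=1)=7/8$. No score exceeds $1.4<\sqrt2$ in absolute value. The induced correlation is $0.36-0.64\cdot9/16=0$, as required. The best factor for this single matrix is $1/(2r)=5/6$, well above the value $1/2$ guaranteed for all graphs of exchange width two.

## 5 Discussion

We have found two reasons why a large Gaussian model may have its correlations reproduced by binary variables. If the graph has bounded treewidth, a fixed attenuation suffices for all parameter values, and no other class of graphs has this property. If the model is walk-summable, no attenuation is needed, whatever the graph.

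The generating processes do not in general produce Ising models themselves. They show that a matrix lies in the cut polytope, and interior points of the polytope then determine an Ising model. Only in Theorem 6 do we claim that this model has the missing edges of the starting graph. The processes (3) and (5) are explicit, while the residuals for Theorem 4 come from an existence argument.

The factor has been found exactly for bounded exchange width and for $k$-step Markov chains. We have not determined its exact value for bulged or hollow trees. Nor do we know which features of an individual graph place $1/\alpha(G)$ between the extreme orders $\log w$ and $w$.

## Appendix A: Proof of Theorem 3

All lower bounds on the factors follow from Theorem 2.

A *$\gamma$-net* of a subspace is a finite set of its unit vectors with $\max_u|\langle u,z\rangle|\ge\gamma|z|$ for all $z$ in the subspace. By compactness, one exists for every $\gamma<1$.

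In dimension $k$, there is a $\tfrac12$-net of at most $3^k$ vectors. To see this, take a maximal set of unit vectors with mutual distances above 1. Every unit vector is within distance 1 of a member, and so has inner product at least $\tfrac12$ with it. The balls of radius $\tfrac12$ around the members are disjoint and lie in a ball of radius $\tfrac32$.

**To (i).** Let $\Lambda_{k,T}$ have nodes $(t,i)$ for $0\le t\le T$ and $1\le i\le k$. Couple $(t,i)$ to $(t-1,i)$, $(t,i-1)$ and $(t-1,i+1)$, whenever these exist. This is a piece of the triangular lattice and hence planar. If $(t,i)$ is given the number $tk+i$, coupled nodes differ by at most $k$. Thus $\Lambda_{k,T}$ is also a subgraph of a $k$-step Markov chain.

We claim that the Gram matrix of any unit vectors $u_1,\dots,u_T$ in $\mathbb R^k$ is attainable on $\Lambda_{k,T}$. Assign an orthonormal basis to row $0$. Suppose that row $t-1$ is a basis, and write
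$$u_t=\textstyle\sum_i a_{ti}\,v_{t-1,i}.$$
After an arbitrarily small change of $u_t$, all $a_{ti}$ are nonzero. Define
$$v_{t,1}=a_{t1}v_{t-1,1},\qquad v_{t,i}=v_{t,i-1}+a_{ti}v_{t-1,i}\quad(i>1).$$
Row $t$ is a triangular transform of row $t-1$ with nonzero diagonal. It is therefore again a basis, and $v_{t,k}=u_t$.

The nodes $(t,i-1)$ and $(t-1,i)$ are coupled to each other and to $(t,i)$, so Proposition 3(i) applies. The claim follows by taking the submatrix for the nodes $(t,k)$, $t\ge1$, and letting the small changes tend to zero.

Now let $u_1,\dots,u_T$ list each vector of a $\gamma$-net $m$ times. With $B=\gamma^2I$, equation (4) gives
$$\alpha(\Lambda_{k,T})\le\frac{(1+\sqrt{n/m})^2}{\gamma^2k},\qquad T=mn.\tag{6}$$
Let first $m\to\infty$ and then $\gamma\to1$.

**To (ii).** In $\mathbb R^{w+1}$, take the unit vectors
$$\nu_\ell=\Bigl(\cos\frac{\ell\pi}{w+1},\ \sin\frac{\ell\pi}{w+1},\ 0,\dots,0\Bigr),\qquad\ell=0,\dots,w .$$
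Let $\mathcal U$ be the union of $\gamma$-nets of the hyperplanes $\nu_\ell^\perp$, and let $\Gamma$ be as in Proposition 4.

We first show that $\Gamma$ is attainable on a $w$-tree. Move the $\nu_\ell$ slightly so that they become linearly independent, and move each vector of $\mathcal U$ along with a hyperplane that contains it. Assign the dual basis $v_0,\dots,v_w$ to a simplex of $w+1$ nodes. Then $\nu_\ell^\perp$ is spanned by the $v_j$ with $j\ne\ell$. For each listed vector in this hyperplane, add a node coupled to these $w$ nodes. The result is a $w$-tree to which Proposition 3(i) applies. Finally, let the perturbation tend to zero.

The lines spanned by the original $\nu_\ell$ are spaced at angles $\pi/(w+1)$. Put $\varphi=\pi/(2w+2)$. For every $z$, there is then an $\ell$ with
$$\langle\nu_\ell,z\rangle^2\le(z_1^2+z_2^2)\sin^2\varphi .$$
Projecting $z$ onto this $\nu_\ell^\perp$ gives
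$$\max_{u\in\mathcal U}\langle u,z\rangle^2\ \ge\ \gamma^2\{|z|^2-(z_1^2+z_2^2)\sin^2\varphi\}.$$
The right side is a positive definite form with trace
$$\gamma^2(w+1-2\sin^2\varphi)=\gamma^2(w+\cos2\varphi).$$
Apply (4), and let $m\to\infty$ and $\gamma\to1$.

**To (iii).** In (6), take $\gamma=\tfrac12$ and $m=n\le3^k$. This gives a planar graph with at most $k(9^k+1)\le20^k$ nodes and with factor at most $16/k$. By Theorem 1 and Proposition 3(ii), every graph with $w\ge20^{qk}$ has $\alpha(G)\le16/k$.

Let $k\ge0$ be the largest integer with $20^{qk}\le w$. Then $\alpha(G)\le32/(k+1)$, which is trivial for $k=0$. Also $\log(w+1)\le\log2+q(k+1)\log20$. The two inequalities give the claim. ∎

## Appendix B: Proof of Theorem 4

The residuals are supplied by the next result. The use of random signs in an eigenbasis is due to Nemirovski, Roos and Terlaky (1999). We write $\mathrm{pr}_F$ for the orthogonal projection onto $F$.

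**Proposition 5.** *Let $F_1,\dots,F_m$ be subspaces of dimension at most $s$ in a Euclidean space. There is a symmetric random vector $\xi$ with $E(\xi\xi^{\mathrm T})=I$ and*
$$|\mathrm{pr}_{F_\ell}\,\xi|^2\le2s\log2+4\log m\qquad\text{for all }\ell .$$

*Proof.* Let $p$ be the dimension of the space. Let $D$ be the compact set of those $x$ with $|x|^2=p$ which satisfy the stated bounds. Since $D=-D$, it suffices to show that $I$ lies in the convex hull of the matrices $xx^{\mathrm T}$, $x\in D$.

If it does not, there is a symmetric matrix $W$ with $x^{\mathrm T}Wx<\operatorname{tr}W$ for all $x\in D$. Let the coordinates of $x$ in an orthonormal eigenbasis of $W$ be independent fair signs. Then always $|x|^2=p$ and $x^{\mathrm T}Wx=\operatorname{tr}W$.

Let $g$ be an independent standard Gaussian vector in $F_\ell$. With $\cosh t\le\exp(t^2/2)$,
$$E\exp\bigl(|\mathrm{pr}_{F_\ell}x|^2/4\bigr)=E\exp\bigl(\langle g,x\rangle/\sqrt2\bigr)\le E\exp\bigl(|g|^2/4\bigr)\le2^{s/2}.$$
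Some outcome therefore has $\sum_\ell\exp(|\mathrm{pr}_{F_\ell}x|^2/4)\le m2^{s/2}$. This outcome lies in $D$, a contradiction. ∎

**The lower bound.** A prime graph has at most $\sum_{j\le s}\binom hj\le\exp\psi$ subsets of at most $s$ nodes. Put
$$L=2s\log2+4\psi,\qquad M=s+L\le7\psi .$$
We generate scores for $P_1,P_2,\dots$ in turn and maintain two properties. The second moments are those of $\Sigma$, and $Q_b\le M$ for every set $b$ of at most $s$ nodes within a prime graph already generated.

Let $P$ be the next prime graph and $c$ its cut-set, with $c=\emptyset$ at the start. Choose a basis $v_i$, $i\in P$, of a Euclidean space with Gram matrix $\Sigma_{PP}$. For $b\subseteq P$, let $H_b$ be the span of the $v_i$ with $i\in b$.

There is one vector $Z_c\in H_c$ with $\langle v_i,Z_c\rangle=X_i$ for all $i\in c$. Since $c$ lies within an earlier prime graph,
$$|Z_c|^2=Q_c\le M,\qquad E(Z_cZ_c^{\mathrm T})=\mathrm{pr}_{H_c},\qquad E(Q_c)=|c| .$$

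For $b\subseteq P$ with $|b|\le s$, let $F_b$ be the orthogonal complement of $H_c$ in $H_c+H_b$. Its dimension is at most $s$. Apply Proposition 5 in $H_c^\perp$ to obtain a vector $\xi$, independent of all earlier scores, with $|\mathrm{pr}_{F_b}\xi|^2\le L$ for all such $b$. Define
$$Z=Z_c+S\xi,\qquad S^2=\frac{M-Q_c}{M-|c|},\qquad X_i=\langle v_i,Z\rangle\quad(i\in P).$$

The scores in $c$ are unchanged. Since $E(S^2)=1$ and $\xi$ is symmetric, $E(ZZ^{\mathrm T})=I$, so the second moments within $P$ are correct. The conditional mean of $X_i$, given the earlier prime graphs, is $\langle v_i,Z_c\rangle=\Pi_{i|c}X_c$. By (1), all other second moments are correct as well. Finally, as $L\le M-|c|$,
$$Q_b=|\mathrm{pr}_{H_b}Z|^2\le|\mathrm{pr}_{H_c+H_b}Z|^2=Q_c+S^2|\mathrm{pr}_{F_b}\xi|^2\le M .$$
Both properties persist. In particular $X_i^2\le M$ for all $i$, and Proposition 2 applies.

**The upper bound.** Let $r=\max\{1,\lfloor\log_3(h/s)\rfloor\}$, and split $\mathbb R^{rs}$ into $s$ orthogonal blocks of dimension $r$. In each block, choose a $\tfrac12$-net of at most $3^r$ vectors, using a single vector if $r=1$. These are at most $h$ vectors in all. Assign them to the nodes of one simplex.

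For each selection of one vector from every block, take a $\gamma$-net of the span of the selected vectors. Let $\mathcal U$ be the union of these nets. For each $u\in\mathcal U$, add $m$ nodes, each carrying $u$ and coupled to the $s$ nodes of a selection whose span contains $u$. The resulting graph has prime graphs of at most $h$ nodes and cut-sets of at most $s$ nodes. Proposition 3(i) applies to it.

Given $z$, select in each block a vector whose absolute inner product with the component of $z$ is at least half the length of that component. The selected vectors are orthonormal, so the projection of $z$ onto their span has length at least $|z|/2$. We may thus take $B=\gamma^2I/4$ in (4). Letting $m\to\infty$ and $\gamma\to1$ gives $\alpha_{s,h}\le4/(rs)$.

Since $h/s<3^{r+1}$, we have $\psi<s\{1+(r+1)\log3\}\le3.2\,rs$. Hence $\alpha_{s,h}\le13/\psi$. ∎

## Appendix C: Proofs of Theorem 6 and Corollary 2

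Every odd function of at most two signs is linear. A palindromic distribution with a positive definite correlation matrix therefore satisfies
$$E(A_i\mid A_c)=\Pi_{i|c}A_c\qquad\text{for }|c|\le2.\tag{7}$$
This is the relation on which Wermuth and Marchetti (2017) build. We also use that cut-sets are complete, so that marginalising a Gaussian model to one prime graph adds no edge to that prime graph.

**From 1 to 2.** Let $j,\ell$ be the two neighbours of $i$ in the cycle. By (7) and strict positivity, $|\beta\omega_j+\beta'\omega_\ell|<1$ for all four pairs of signs. Hence $|\beta|+|\beta'|<1$.

**From 2 to 3.** In the marginal model of a cycle, the regression of a node on all other nodes involves only its two neighbours. Statement 2 thus says that the marginal $\bar K$ is strictly diagonally dominant, so it is positive definite. The model of a single edge is always walk-summable.

**From 3 to 1.** Theorem 5 gives, for each prime graph $P_t$, a strictly positive palindromic distribution $f_{P_t}$ with the required correlations. These distributions agree on the cut-sets, because a palindromic distribution of at most two variables is fixed by its correlation matrix. Hence
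$$f_N=f_{P_1}\textstyle\prod_{t>1}f_{P_t}/f_{c_t}$$
is a strictly positive palindromic distribution with these margins. For $i\in P_t\setminus c_t$, the conditional mean of $A_i$ given the earlier prime graphs is $\Pi_{i|c_t}A_{c_t}$, by (7). Equation (1) and induction show that the correlation matrix is $\Sigma$.

**The graph of the counterpart.** Since $\Sigma$ belongs to a strictly positive distribution, some palindromic Ising model with interactions only on the edges of $G$ matches $\Sigma$ on these edges. Let $\Sigma'$ be its correlation matrix.

In a hollow tree, each uncoupled pair is separated by a set $c$ of at most two nodes. One can take a cut-set or, if the pair lies in one cycle that is a prime graph, two other nodes of that cycle. Split $N\setminus c$ into sets $a,b$ which are separated by $c$ and contain one node of the pair each. Conditional independence and (7) give
$$\Sigma'_{ab}=\Sigma'_{ac}(\Sigma'_{cc})^{-1}\Sigma'_{cb},$$
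so the $(a,b)$ block of $(\Sigma')^{-1}$ vanishes. Thus $\Sigma'\in\mathcal S(G)$. A member of $\mathcal S(G)$ is determined by its elements on the edges; see Dempster (1972). Therefore $\Sigma'=\Sigma$. ∎

**To Corollary 2.** If every cycle has an even number of negative edges, reversing the signs of some variables makes all edges positive; see Harary (1953). Then $\bar K=K$, and Theorem 5 applies.

Otherwise, take a shortest cycle with an odd number of negative edges. It has no chord, since a chord would split it into two shorter cycles, one of them again with an odd number. If its length is $h$, its signed adjacency matrix has the eigenvalues $2\cos\{(2j+1)\pi/h\}$, $j=0,\dots,h-1$. Give its edges partial correlations with the prescribed signs and with modulus $r$, where
$$\tfrac12<r<\frac1{2\cos(\pi/h)},$$
and set all other partial correlations to zero. This defines a positive definite model.

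Suppose that its correlation matrix is binary. Any two of the binary variables then take all four sign pairs with positive probability. By (7), $|\beta|+|\beta'|\le1$ at every node of the cycle, so the matrix $\bar K$ of the cycle is positive semidefinite. But, scaled to unit diagonal, it has the eigenvalue $1-2r<0$.

The correlation matrix therefore lies outside the closed polytope. It remains outside when all other edges receive sufficiently small partial correlations with their prescribed signs. ∎
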